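# Movement under Linear Growth with Evolving Feasible Sets: Nearly Tight Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex optimization with nested evolving feasible sets (CONES), a learner minimizes a known $G$-Lipschitz convex objective over shrinking convex subsets of a domain of diameter $D$ in $\mathbb R^d$. Suppose the objective grows at rate at least $\alpha$ away from every constrained minimizer set. Sarkar and Chakrabartty showed that the Steiner point of that set then has movement $O(d\,GD/\alpha)$ at every horizon. We determine how far this can be improved, up to a factor $O(\sqrt{\log d})$.

For $d\ge2$, $\alpha\le G/2$ and sufficiently long horizons, every randomized algorithm with sublinear terminal expected regret must move $\Omega(\sqrt d\,GD/\alpha)$. We construct a deterministic algorithm that always plays a minimizer and moves $O(\sqrt{d\log(1+d)}\,GD/\alpha)$ at every horizon. It uses only the current minimizer set and its previous action. In high dimension, a translation- and dilation-equivariant rule that uses the minimizer set alone must move $\Omega(d\,GD/\alpha)$.

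The upper bound follows from a geometric theorem: compact convex sets can be chased with movement $O(\sqrt{d\log(1+d)})$ times their total one-sided Hausdorff expansion. The algorithm is defined by exact optimization, and we do not claim that it is efficient.

## 1 Introduction

In CONES the objective is fixed, and each round removes part of the feasible set. The learner wants to stay close to optimal without travelling far. Sarkar and Chakrabartty [8] identified a condition under which the distance travelled need not grow with the horizon. If the objective gap is always at least $\alpha$ times the distance to the current minimizer set $A_t$, then playing the Steiner point of $A_t$ gives movement at most
$$
dD+\frac{2d}{\alpha}(v_T-v_1), \tag{1}
$$
where $v_t$ is the optimal value on round $t$ [8, Theorem 4.6].

Their other upper bounds depend on the dimension only through the competitive ratio of nested convex-body chasing. Bound (1) is linear in $d$ and has no accompanying lower bound. A nested chaser does not apply, because the minimizer sets are not nested. Each $A_t$ is only known to lie within distance $(v_t-v_{t-1})/\alpha$ of $A_{t-1}$.

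This places the problem between two solved ones. The optimal Euclidean ratio is $\Theta(\sqrt d)$ for nested requests [3] and $\Theta(d)$ for arbitrary requests [4, 9]. We show that minimizer sets behave like nested requests, up to a factor $O(\sqrt{\log d})$.

**The main idea.** The Steiner point averages the maximizers of random linear functions. It is inefficient when a cut changes the maximizer only for a very rare set of directions. Truncating the weight of rare directions leaves an error supported on an event of small probability. In a direction where the set is thin, however, that event can account for all of the width, so the error cannot simply be dropped.

Our potential splits each point of the set into two parts. The first part is charged through the square root of its covariance, for which rare events really are small. The second part is paired with a much wider random direction, which dominates the error pointwise. An expansion by $r$ moves every point by at most $r$. It can therefore be assigned entirely to the first part, and the wide direction never has to be paid for.

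### 1.1 Results

Write
$$
\Gamma_d:=80\sqrt{32\,d\log(20d+60)}=O\!\left(\sqrt{d\log(1+d)}\right).
$$
Constants have not been optimized. The first three results assume uniform linear growth (Assumption 3.1).

**A lower bound for every algorithm.** Let $d\ge2$ and $\alpha\le G/2$. At sufficiently long horizons, every randomized algorithm with terminal expected regret $o(T)$ has expected movement at least
$$
\frac{\sqrt{d-1}}{8}\left(D+\frac{v_T-v_1}{\alpha}\right)\ \ge\ \frac{\sqrt{d-1}}{16}\,\frac{GD}{\alpha}
$$
on some deterministic sequence with a linear objective. Theorem 4.1 also gives the horizon needed.

**A nearly matching algorithm.** Algorithm 1 has nonpositive regret at every prefix and movement at most
$$
\Gamma_d\left(D+\frac{v_T-v_1}{\alpha}\right).
$$
It does not need to know $\alpha$, $G$, $D$ or $T$ (Theorem 5.3). The optimal exponent of $d$ in (1) is therefore $1/2$.

**Rules that use only the minimizer set.** For large $d$ and $\alpha\le G/2$, every rule that selects a point from $A_t$ alone, equivariantly under translations and dilations, has worst-case movement $\Omega(d\,GD/\alpha)$ (Proposition 4.2). Thus the worst-case order in (1) is correct for the algorithm analyzed in [8].

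**Chasing with announced step lengths.** In general Euclidean convex-body chasing, suppose each request comes with the length of the current step of a fixed optimal offline path. This one number per round lowers the competitive ratio from $\Theta(d)$ to at most $\Gamma_d$ (Corollary 3.3).

## 2 Related work

**Nested feasible sets.** CONES is due to Krishna et al. [6]. Their first version proposed a logarithmic lower bound for sharp objectives, but [8, Appendix A] shows that its example does not have uniform linear growth. We know of no earlier lower bound under that assumption that grows with both $d$ and $G/\alpha$. The expansion inequality (2) below comes from [8]. So does the device of freezing the sequence to make use of a terminal regret guarantee.

**Convex-body chasing.** Friedman and Linial [5] introduced the problem and obtained an $\Omega(\sqrt d)$ lower bound from faces of a cube. Each phase of our lower bound runs their construction. For nested requests, Bubeck, Klartag, Lee, Li and Sellke [2] proved an $O(\sqrt{d\log d})$ bound, and Chen, Liang and Wang [3] removed the logarithm. Neither result allows the requests to expand. The inefficiency of selectors on nested sequences was established in [2], and Proposition 4.2 transfers it to CONES.

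For arbitrary requests, Argue, Gupta, Guruganesh and Tang [1] and Sellke [9] obtained the ratio $O(\min\{d,\sqrt{d\log T}\})$. Applied to minimizer sets, these chasers again give the factor $d$ at long horizons. Christianson's $\Omega(d)$ lower bound [4] shows that no general chaser has a better horizon-independent guarantee.

**Tools.** Our potential contains the Kantorovich dual of a maximal-correlation transport problem [10]. Splitting a random vector into a square-integrable part and a rare large part is a standard idea from interpolation theory. We differentiate Gaussian expectations with Price's identity [7].

**Access used by the algorithm.** The algorithm needs the exact minimizer set and exact solutions of the optimization problems that define its potential.

**Organization.** Section 3 gives the model and states the geometric theorem. Section 4 proves the lower bounds. Section 5 derives the algorithm from a potential, which Section 6 constructs. Appendix A contains one Gaussian calculation.

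## 3 Model and a geometric tool

The norm $\|\cdot\|$ is Euclidean, $B_2$ is its closed unit ball, and $h_K$ is the support function of $K$. The expansion of $K'$ relative to $K$ is
$$
\operatorname{exc}(K',K):=\max_{x\in K'}\operatorname{dist}(x,K).
$$
It vanishes when $K'\subseteq K$. We use the standard fact that $A^2\preceq B^2$ implies $A\preceq B$ for positive semidefinite matrices.

### 3.1 CONES under linear growth

Fix a compact convex $X\subseteq\mathbb R^d$ of diameter at most $D$ and a convex $G$-Lipschitz function $f:X\to\mathbb R$. Nonempty compact convex sets $X\supseteq S_1\supseteq\cdots\supseteq S_T$ arrive one at a time. After seeing $S_t$, the learner picks $x_t\in S_t$. Put
$$
v_t:=\min_{S_t}f,\qquad A_t:=\operatorname*{arg\,min}_{S_t}f,
$$
$$
\mathsf{Reg}_T:=\sum_{t=1}^Tf(x_t)-Tv_T,\qquad \mathsf M_T:=\sum_{t=2}^T\|x_t-x_{t-1}\|.
$$

**Assumption 3.1 (Uniform linear growth).** For some $\alpha>0$, all $t$ and all $x\in S_t$, we have $f(x)-v_t\ge\alpha\operatorname{dist}(x,A_t)$.

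Applying the assumption at time $t-1$ to the points of $A_t$ gives
$$
\operatorname{exc}(A_t,A_{t-1})\le\frac{v_t-v_{t-1}}{\alpha}. \tag{2}
$$

### 3.2 Chasing sets that expand

**Theorem 3.2 (Movement is controlled by expansion).** There is a map $\Psi$ that assigns a point $\Psi(K,x)\in K$ to every nonempty compact convex $K\subseteq\mathbb R^d$ and every $x\in\mathbb R^d$, with the following property. For any such sets $K_1,\dots,K_T$ and any $x_0$, the points $x_t=\Psi(K_t,x_{t-1})$ satisfy
$$
\sum_{t=1}^T\|x_t-x_{t-1}\|\le\Gamma_d\sum_{t=1}^T\operatorname{exc}(K_t,K_{t-1}),\qquad K_0:=\{x_0\}.
$$

The proof occupies Sections 5 and 6.

**Corollary 3.3 (Announced step lengths).** Suppose each closed convex request $K_t$ arrives with a number $r_t\ge0$, and some path with $y_0=x_0$ satisfies $y_t\in K_t$ and $\|y_t-y_{t-1}\|\le r_t$ for all $t$. Then a deterministic online chaser moves at most $\Gamma_d\sum_tr_t$.

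*Proof.* Set $K_0':=\{x_0\}$ and $K_t':=K_t\cap(K_{t-1}'+r_tB_2)$. These sets are compact and convex, $K_t'$ contains $y_t$, and $\operatorname{exc}(K_t',K_{t-1}')\le r_t$. Apply Theorem 3.2. ∎

## 4 Lower bounds

### 4.1 Arbitrary algorithms

**Theorem 4.1 (Terminal-regret lower bound).** Let $d\ge2$, $D>0$, $0<\alpha\le G/2$ and $R_T\ge0$. Let $N$ be an integer with
$$
1\le N\le1+\frac{G}{2\alpha},\qquad T\ge2\cdot10^N\left(d+\frac{R_T}{\alpha D}\right).
$$
There are a domain of diameter at most $D$ and a linear $G$-Lipschitz objective with the following property. Suppose a randomized feasible algorithm has $\mathbb E\,\mathsf{Reg}_T\le R_T$ on every length-$T$ sequence satisfying Assumption 3.1 with constant $\alpha$. Then on some deterministic such sequence, $v_T-v_1=(N-1)\alpha D$ and
$$
\mathbb E\,\mathsf M_T\ge\frac{\sqrt{d-1}}8\,ND=\frac{\sqrt{d-1}}8\left(D+\frac{v_T-v_1}{\alpha}\right).
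$$

If $R_T=o(T)$, then $N=1+\lfloor G/(2\alpha)\rfloor$ is allowed for all large $T$. This gives the bound stated in Section 1.1.

**Proof idea.** The objective is height, and the floor of the feasible set is a cube. Slanted cuts shrink the floor to a vertex, one coordinate at a time. Raising the floor by $\alpha D/G$ makes these cuts inactive and restores the whole cube. Each phase is ten times longer than the previous one, so earlier negative regret cannot keep the learner away from the floor.

*Proof.* Set
$$
m:=d-1,\qquad w:=\frac D{4\sqrt m},\qquad\eta:=\frac{\alpha D}G,\qquad y_k:=(k-1)\eta.
$$
Take $X=[-w,w]^m\times[0,D/2]$ and $f(x,y)=Gy$. Then $\operatorname{diam}X\le D$, $\eta\le D/2$ and $y_N\le D/2$.

**The sets.** Draw independent uniform signs $\xi_{k,i}$ for $k\le N$ and $i\le m$. For $1\le j\le m$, define
$$
\mathcal S_{k,j}:=\left\{(x,y)\in X:\ y\ge y_k,\ \ |x_i-\xi_{k,i}w|\le2w\,\frac{y-y_k}\eta\ \text{ for all }i\le j\right\}.
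$$
These sets decrease in $j$, and $\mathcal S_{k+1,1}\subseteq X\cap\{y\ge y_{k+1}\}\subseteq\mathcal S_{k,m}$.

Call $u=(y-y_k)/\eta$ the normalized height of a point of $\mathcal S_{k,j}$. Its objective gap is $\alpha Du$. Its distance from the minimizer set is at most $u\sqrt{4mw^2+\eta^2}\le Du$. So Assumption 3.1 holds on these sets. It also holds on $X$, since $\alpha\le G$.

**The schedule.** Let $n=\lfloor R_T/(\alpha Dm)\rfloor+1$ and $n_k=10^kn$. Reveal $X$ on round 1. In phase $k$, reveal each of $\mathcal S_{k,1},\dots,\mathcal S_{k,m}$ for a block of $n_k$ rounds. This uses at most $1+\frac{10}9mn10^N\le T$ rounds. Repeat the last set until round $T$.

**The learner stays near the floor.** Fix $k$, and let $u_t$ be the normalized height of the action on round $t$ of phase $k$. Consider the length-$T$ sequence that stops shrinking after phase $k$. The algorithm behaves identically on it up to that time.

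On that sequence, round 1 contributes at least $-(k-1)\alpha D$ to regret. A round of phase $i<k$ contributes at least $-(k-i)\alpha D$, and rounds after phase $k$ contribute at least zero. The regret guarantee therefore gives
$$
\mathbb E\sum_{t\in\text{phase }k}u_t\le\frac{R_T}{\alpha D}+(k-1)+\sum_{i<k}(k-i)mn_i\le mn_k\left(\frac1{10}+\frac1{100}+\frac{10}{81}\right)\le\frac{mn_k}4. \tag{3}
$$

**The forced movement.** Consider block $(k,j)$. Let $q$ be the $j$th coordinate of the action just before it, and let $\bar u_{k,j}$ be the average of $u_t$ over it. On each round of the block, $\xi_{k,j}$ times the $j$th coordinate of the action is at least $w(1-2u_t)$. The movement during the block, including its first step, is thus at least
$$
w(1-2\bar u_{k,j})-\xi_{k,j}q.
$$
The sign $\xi_{k,j}$ is independent of $q$, so the last term has mean zero. By (3), phase $k$ has expected movement at least $mw/2=\sqrt m\,D/8$. Sum over the $N$ phases and fix signs for which the expected movement is at least its average. ∎

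### 4.2 Rules that use only the minimizer set

A *selector* is a map $\pi$ with $\pi(K)\in K$ for every nonempty compact convex $K$. It is *equivariant* if $\pi(a+cK)=a+c\,\pi(K)$ for all vectors $a$ and all $c>0$. The Steiner point is an example.

We use the following consequence of [2, Theorems 3.4 and 4.1]. There is a universal $c_0>0$ such that, for all sufficiently large $m$ and every selector $\pi$ on $\mathbb R^m$, some compact convex sets $K_1\supseteq\cdots\supseteq K_n$ satisfy
$$
K_1\subseteq K_n+B_2,\qquad\sum_{j<n}\|\pi(K_{j+1})-\pi(K_j)\|\ge c_0m.
$$

**Proposition 4.2 (Equivariant selectors).** Let $d$ be sufficiently large, $D>0$ and $0<\alpha\le G/2$. For every equivariant selector $\pi$ on $\mathbb R^d$, there is a finite CONES instance with these parameters, satisfying Assumption 3.1, on which $x_t=\pi(A_t)$ has
$$
\mathsf M_T\ge\frac{c_0(d-1)}4\,\frac{GD}\alpha.
$$

*Proof.* Apply the quoted result with $m=d-1$ to the restriction of $\pi$ to $\mathbb R^m\times\{0\}$. Dilate the sequence by a factor $\delta>0$ small enough that $\operatorname{diam}K_1\le D/2$. Now $K_1\subseteq K_n+\delta B_2$, and $\pi$ moves at least $c_0m\delta$ on every translate of the sequence.

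Take $X=K_1\times[0,D/2]$, $f(x,y)=Gy$, $\eta=2\alpha\delta/G\le\delta$ and $y_k=(k-1)\eta$. For each $k$ with $y_k\le D/2$, reveal in order
$$
\{(x,y)\in X:\ y\ge y_k,\ \operatorname{dist}(x,K_j)\le\delta(y-y_k)/\eta\},\qquad j=1,\dots,n.
$$
The last set of phase $k$ contains $X\cap\{y\ge y_{k+1}\}$, so the sequence is nested. The minimizer sets are $K_j\times\{y_k\}$. A feasible point at height $y_k+u\eta$ has objective gap $2\alpha\delta u$, and its distance from the minimizer set is at most $u\sqrt{\delta^2+\eta^2}\le2\delta u$. Hence Assumption 3.1 holds. There are at least $GD/(4\alpha\delta)$ phases, and each costs at least $c_0m\delta$. ∎

## 5 An algorithm that nearly attains the lower bound

The algorithm is built from the following family of functions, which Section 6 constructs.

**Proposition 5.1 (The potential).** One can assign to every nonempty compact convex $K\subseteq\mathbb R^d$ a function $U_K:B_2\to\mathbb R$ so that:

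- (U1) $U_K$ is concave;
- (U2) $U_K(\theta')-U_K(\theta)\le h_K(\theta'-\theta)$;
- (U3) $U_{K'}(\theta)\le U_K(\theta)+\Gamma_d\operatorname{exc}(K',K)$;
- (U4) $U_{\{a\}}(\theta)=\langle\theta,a\rangle$.

By (U2), each $U_K$ is Lipschitz. Define
$$
\Phi_K(x):=\max_{\theta\in B_2}\{U_K(\theta)-\langle\theta,x\rangle\}.
$$
This function is convex and continuous. Let $\Psi(K,x)$ be the lexicographically first minimizer of $\|y-x\|+\Phi_K(y)$ over $y\in K$.

> **Algorithm 1: Potential tracking for CONES**
>
> 1. Fix any $x_0\in X$.
> 2. For $t=1,\dots,T$: compute $A_t$ from $S_t$ and play $x_t=\Psi(A_t,x_{t-1})$.

**Lemma 5.2 (The potential pays for each move).** For all $K$ and $x$,
$$
\min_{y\in K}\{\|y-x\|+\Phi_K(y)\}=\Phi_K(x).
$$

*Proof.* Let $\|\theta\|<1$, and let $y$ be a supergradient of $U_K$ at $\theta$. For every vector $n$ and all small $s>0$,
$$
s\langle y,n\rangle\le U_K(\theta)-U_K(\theta-sn)\le s\,h_K(n).
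$$
Hence $y\in K$. The supergradient inequality also gives $\Phi_K(y)=U_K(\theta)-\langle\theta,y\rangle$. Therefore
$$
U_K(\theta)=\min_{y\in K}\{\langle\theta,y\rangle+\Phi_K(y)\}.
$$
By continuity this holds on all of $B_2$. Substitute it into the definition of $\Phi_K(x)$. The minimax theorem applies, since both domains are compact and convex and the objective is continuous, linear in $\theta$ and convex in $y$. Exchanging the maximum and the minimum proves the claim. ∎

*Proof of Theorem 3.2.* Lemma 5.2 and (U3) give
$$
\|x_t-x_{t-1}\|+\Phi_{K_t}(x_t)=\Phi_{K_t}(x_{t-1})\le\Phi_{K_{t-1}}(x_{t-1})+\Gamma_d\operatorname{exc}(K_t,K_{t-1}).
$$
Sum over $t$. By (U4), $\Phi_{K_0}(x_0)=0$. By (U3) and (U4), $\Phi_{K_T}(x_T)\ge U_{K_T}(0)\ge U_{\{x_T\}}(0)=0$. ∎

**Theorem 5.3 (Upper bound under linear growth).** Under Assumption 3.1, Algorithm 1 has nonpositive regret at every prefix, and
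$$
\|x_1-x_0\|+\mathsf M_T\le\Gamma_d\left(D+\frac{v_T-v_1}\alpha\right)\le\Gamma_dD\left(1+\frac G\alpha\right).
$$

*Proof.* We have $f(x_t)=v_t$, and $v_t$ is nondecreasing, which gives the regret claim. For the movement, apply Theorem 3.2 with $\operatorname{exc}(A_1,\{x_0\})\le D$ and (2). The last inequality uses $v_T-v_1\le GD$. ∎

## 6 Construction of the potential

We first define a probability measure on pairs of directions. We then use it to assign a value to each finite weighted family of points. The potential of $K$ is the rescaled supremum of this value over families in $K$.

### 6.1 A narrow direction and a wide direction

In this section and in Appendix A, the parameters are
$$
k:=2d+6,\quad L:=10k,\quad\varepsilon:=L^{-3},\quad W:=L^2,\quad\ell:=\sqrt{32\log L},\quad\kappa:=\frac1{4\sqrt k}.
$$
Note that $k\ge8$, $\ell>11$, $\varepsilon W=1/L$ and $\varepsilon W^2=L$.

Fix a smooth odd function $\sigma$ with $0\le\sigma'\le1/(8\ell)$ and $|\sigma''|\le1$, such that $\sigma'=1/(8\ell)$ on $[-\ell,\ell]$ and $\sigma'=0$ outside $[-2\ell,2\ell]$. Then $|\sigma|\le1/4$. Put
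$$
\varphi(\beta):=1+\kappa\beta+\sigma(\beta),\qquad\text{so that}\qquad\kappa\le\varphi'\le\tfrac1{10}.
$$

For $\|\theta\|<1/2$, let $\Sigma_\theta:=I-\varepsilon\theta\theta^\top$. Take three independent objects:

- a centered Gaussian pair $(Z,\beta)\in\mathbb R^d\times\mathbb R$ with $\operatorname{Cov}Z=I$, $\operatorname{Var}\beta=1$ and $\mathbb E[\beta Z]=\theta$;
- a Gaussian vector $Y\sim N(0,W^2\Sigma_\theta)$;
- a standard Gaussian vector $\xi\in\mathbb R^6$.

Set $\tau:=1/\|\xi\|$. Then $\mathbb E\tau\ge6^{-1/2}$, $\mathbb E\tau^2=1/4$ and $\mathbb E\tau^4<\infty$. The narrow and wide directions are
$$
g:=\tau Z,\qquad\zeta:=\tau Y.
$$
We also use $\gamma:=\theta^\top\Sigma_\theta^{-1}Y/W$, a centered Gaussian of variance $\lambda:=\theta^\top\Sigma_\theta^{-1}\theta\le0.26$. Inside expectations, $\varphi$ and its derivatives are evaluated at $\beta$. Define
$$
\mathcal L_\theta H:=\mathbb E[\varphi\,H(g,\zeta)],\qquad b:=\mathbb E\tau\;\mathbb E\varphi'.
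$$
The number $b$ does not depend on $\theta$. Since $\mathbb P(|\beta|\le\ell)\ge0.99$, we have $b\ge1/(20\ell)$.

The weight $\varphi$ can be negative. The random scale $\tau$ makes it positive after conditioning on $(g,\zeta)$. Write $\widehat{\mathbb E}$ for that conditional expectation.

**Lemma 6.1 (Positivity).**

(a) We have $\widehat{\mathbb E}\varphi\ge1/2$ and $\widehat{\mathbb E}|\varphi|\le3/2$. Hence $\mathcal L_\theta H=\int H\,d\nu_\theta$ for an absolutely continuous probability measure $\nu_\theta$ on $\mathbb R^{2d}$. Moreover,
$$
\int g\,d\nu_\theta=b\theta,\qquad\int\zeta\,d\nu_\theta=0,\qquad\int\|g\|\,d\nu_\theta\le\sqrt d.
$$

(b) The variable $\omega:=\tau(\varphi'-\varepsilon W\varphi\gamma)$ satisfies $\mathbb E\omega=b$ and $\widehat{\mathbb E}\omega\ge0$.

*Proof.* The vector $(\xi,Z,\Sigma_\theta^{-1/2}Y/W)$ is standard Gaussian in $\mathbb R^k$. Let $\chi$ be its norm. The pair $(g,\zeta)$ depends only on its direction and is therefore independent of $\chi$. Also
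$$
\|Z\|\le\chi,\qquad|\gamma|\le\chi,\qquad\tau=\varrho/\chi, \tag{4}
$$
where $\varrho:=(1+\|g\|^2+\zeta^\top\Sigma_\theta^{-1}\zeta/W^2)^{1/2}$ is a function of $(g,\zeta)$.

Write $\beta=\langle\theta,Z\rangle+\beta_0$, where $\beta_0$ is centered Gaussian, has variance at most one, and is independent of $(\xi,Z,Y)$. Then $\widehat{\mathbb E}|\beta|\le\sqrt k/2+1\le\sqrt k$, so $\widehat{\mathbb E}|\varphi-1|\le1/2$. This gives the first two inequalities.

The total mass is $\mathbb E\varphi=1$. The mean of $g$ follows from Gaussian integration by parts, and the mean of $\zeta$ from the independence of $Y$. Finally, $\int\|g\|\,d\nu_\theta\le\frac32\,\mathbb E\tau\,\mathbb E\|Z\|\le\sqrt d$.

For (b), $\gamma$ is centered and independent of $(\tau,\beta)$, so $\mathbb E\omega=b$. By (4) and $\mathbb E\chi^{-1}\ge k^{-1/2}$,
$$
\widehat{\mathbb E}\omega\ge\varrho\left(\kappa\,\mathbb E\chi^{-1}-\varepsilon W\,\widehat{\mathbb E}|\varphi|\right)\ge\varrho\left(\frac1{4k}-\frac3{20k}\right)\ge0.\qquad∎
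$$

The next lemma bounds the failure of $\theta\mapsto\mathcal L_\theta H$ to be concave. Its proof is in Appendix A.

**Lemma 6.2 (First and second derivatives).** Let $H:\mathbb R^{2d}\to\mathbb R$ be convex and Lipschitz. Then $\theta\mapsto\mathcal L_\theta H$ is smooth on $\{\|\theta\|<1/2\}$, and
$$
\nabla_\theta\mathcal L_\theta H=\mathbb E[\tau\varphi'\,\nabla_gH]-\varepsilon W\,\mathbb E[\tau\varphi\gamma\,\nabla_\zeta H], \tag{5}
$$
$$
\nabla^2_\theta\mathcal L_\theta H\preceq\varepsilon\left(\operatorname{Cov}_{\nu_\theta}(\nabla_gH-\nabla_\zeta H)\right)^{1/2}. \tag{6}
$$

### 6.2 The value of a weighted family

A *weighted family* is a finite list $z=(z_i)$ of points in $\mathbb R^d$, with repetitions allowed, together with a probability vector $p=(p_i)$ whose entries are positive. For any list $y=(y_i)$ of vectors, set
$$
\mathcal N(p,y,\theta):=\operatorname{tr}\left[\left(\Sigma_\theta^{1/2}\operatorname{Cov}_p(y)\,\Sigma_\theta^{1/2}\right)^{1/2}\right].
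$$
This is the nuclear norm of the matrix with columns $\sqrt{p_i}\,\Sigma_\theta^{1/2}(y_i-\bar y)$, where $\bar y=\sum_ip_iy_i$. It is therefore subadditive in $y$ and at most $\sqrt d\max_i\|y_i\|$. It is also concave under mixing of weighted families. Indeed, the covariance of a mixture dominates the average covariance, and the trace of the square root is increasing and concave.

For vectors $e=(e_i)$ and real numbers $F=(F_i)$, define
$$
H_{e,F}(g,\zeta):=\max_i\{\langle g,z_i\rangle+\langle\zeta,e_i\rangle-F_i\}.
$$
The value of the family is
$$
V(p,z,\theta):=\inf_{e,F}\left\{\sum_ip_iF_i+\mathcal L_\theta H_{e,F}+\mathcal N(p,z-e,\theta)\right\}. \tag{7}
$$
The two parts of $z_i$ described in the introduction are $z_i-e_i$ and $e_i$.

**Lemma 6.3 (Basic properties).**

(a) The infimum in (7) is attained, and $V$ is continuous in $(p,\theta)$.

(b) At a minimizer, the law of $\nabla H_{e,F}$ under $\nu_\theta$ is $\sum_ip_i\delta_{(z_i,e_i)}$.

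(c) If every $z_i$ equals $a$, then $V(p,z,\theta)=b\langle\theta,a\rangle$.

(d) If $\|z_i'-z_i\|\le r$ for all $i$, then $V(p,z',\theta)\le V(p,z,\theta)+2\sqrt d\,r$.

*Proof.* By Lemma 6.1(a), the objective is unchanged when one number is added to every $F_i$ or one vector to every $e_i$. Normalize so that $e_1=0$ and $\min_iF_i=0$. If $F_j=0$, then $\mathcal L_\theta H_{e,F}\ge b\langle\theta,z_j\rangle$. So the objective is at least
$$
\sum_ip_iF_i+\mathcal N(p,z-e,\theta)+b\min_j\langle\theta,z_j\rangle. \tag{8}
$$
This tends to infinity with the normalized pair $(e,F)$, locally uniformly in $(p,\theta)$. The objective is jointly continuous, which proves (a).

For (b), fix a vector $y$ among the pairs $(z_i,e_i)$. Add $s$ to $F_i$ for every $i$ with $(z_i,e_i)=y$. Affine functions with different slopes agree only on a $\nu_\theta$-null set. The objective is therefore differentiable at $s=0$, with derivative
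$$
\sum_{i:(z_i,e_i)=y}p_i-\nu_\theta(\nabla H_{e,F}=y).
$$
This must vanish at a minimizer.

For (c), the lower bound is (8), and $e=0$, $F=0$ attains it.

For (d), keep $e$ and $F$ fixed. The function $H_{e,F}$ increases by at most $r\|g\|$, which costs at most $\sqrt d\,r$. By subadditivity, $\mathcal N$ also increases by at most $\sqrt d\,r$. ∎

**Lemma 6.4 (Joint concavity).** For fixed $z$, the function $(p,\theta)\mapsto V(p,z,\theta)$ is concave.

*Proof.* Fix $(p^0,\theta^0)$ and a minimizer $(e,F)$ there. Write
$$
H=H_{e,F},\qquad y=z-e,\qquad\Sigma=\Sigma_{\theta^0},\qquad P=\operatorname{Cov}_{p^0}(y).
$$
Let
$$
Q:=\Sigma^{-1/2}(\Sigma^{1/2}P\Sigma^{1/2})^{1/2}\Sigma^{-1/2}.
$$
Then $P=Q\Sigma Q\preceq Q^2$, so $P^{1/2}\preceq Q$. The matrices $P$ and $Q$ have the same range. All weights are positive, so we can write $y_i-\sum_jp_j^0y_j=Q^{1/2}a_i$ with each $a_i$ in that range.

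A second moment about any point dominates the covariance. Also, the nuclear norm of a product $AB$ is at most $\frac12\|A\|_{\rm F}^2+\frac12\|B\|_{\rm F}^2$. For all $(p,\theta)$, these two facts give
$$
\mathcal N(p,y,\theta)\le\tfrac12\operatorname{tr}(Q\Sigma_\theta)+\tfrac12\sum_ip_i\|a_i\|^2.
$$
Equality holds at $(p^0,\theta^0)$, because
$$
\sum_ip_i^0\|a_i\|^2=\operatorname{tr}(Q^+P)=\operatorname{tr}(Q\Sigma)=\mathcal N(p^0,y,\theta^0),
$$
where $Q^+$ is the pseudoinverse. Thus the smooth function
$$
\overline V(p,\theta):=\sum_ip_i\left(F_i+\tfrac12\|a_i\|^2\right)+\mathcal L_\theta H+\tfrac12\operatorname{tr}Q-\tfrac\varepsilon2\theta^\top Q\theta
$$
lies above $V$ and touches it at $(p^0,\theta^0)$.

This function is affine in $p$ and has no mixed terms. By Lemma 6.3(b), the covariance in (6) at $\theta^0$ equals $P$. Hence
$$
\nabla_\theta^2\overline V(p^0,\theta^0)\preceq\varepsilon(P^{1/2}-Q)\preceq0.
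$$

Now restrict $V$ to a segment parametrized by $s\in[0,1]$. Suppose it falls below its chord. For small $\delta>0$, the continuous function $V-\text{chord}+\delta s(1-s)$ then has an interior minimum. Replacing $V$ by the function $\overline V$ that touches it there preserves this minimum. But the second derivative at that point is then at most $-2\delta$, a contradiction. ∎

The next lemma is what keeps the algorithm feasible. When $\theta$ changes, we adjust the split so that the covariance term has no first-order change. What remains is a nonnegative combination of the points $z_i$.

**Lemma 6.5 (Slopes).** If $\|\theta\|<1/2$ and $\|\theta+n\|<1/2$, then
$$
V(p,z,\theta+n)-V(p,z,\theta)\le b\max_i\langle n,z_i\rangle.
$$

*Proof.* Take a minimizer $(e,F)$ at $\theta$, and write $H=H_{e,F}$ and $\Sigma=\Sigma_\theta$. Set
$$
T_s:=I+s\varepsilon\Sigma^{-1}\theta n^\top,\qquad e_i^s:=z_i-T_s(z_i-e_i).
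$$
Expanding gives $T_s^\top\Sigma_{\theta+sn}T_s=\Sigma+O(s^2)$. So $\Sigma_{\theta+sn}^{1/2}T_s\Sigma^{-1/2}$ has operator norm $1+O(s^2)$, and
$$
\mathcal N(p,z-e^s,\theta+sn)\le\mathcal N(p,z-e,\theta)+O(s^2). \tag{9}
$$

Let $c:=\varepsilon\theta^\top\Sigma^{-1}\zeta$, which equals $\varepsilon W\tau\gamma$ at parameter $\theta$. Since $\langle\zeta,e_i^s\rangle=\langle\zeta,e_i\rangle-sc\langle n,z_i-e_i\rangle$,
$$
H_{e^s,F}(g,\zeta)=H(g-scn,\ \zeta+scn).
$$
The quotients $(H_{e^s,F}-H)/s$ are $O(\|\zeta\|)$ and converge almost everywhere to $-c\langle n,\nabla_gH-\nabla_\zeta H\rangle$. Also $\int\|\zeta\|\,d|\nu_{\theta+sn}-\nu_\theta|\to0$, by smoothness of the Gaussian density in its covariance. Combining these facts with (5), the terms containing $\nabla_\zeta H$ cancel:
$$
\frac d{ds}\Big|_{s=0}\mathcal L_{\theta+sn}H_{e^s,F}=\mathbb E\big[\tau(\varphi'-\varepsilon W\varphi\gamma)\langle n,\nabla_gH\rangle\big]=\mathbb E\big[\omega\langle n,\nabla_gH\rangle\big].
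$$
The vector $\nabla_gH$ is a function of $(g,\zeta)$ with values in $\{z_i\}$. By Lemma 6.1(b), the right side is at most $b\max_i\langle n,z_i\rangle$. Together with (9), this gives
$$
V(p,z,\theta+sn)\le V(p,z,\theta)+sb\max_i\langle n,z_i\rangle+o(s)\qquad(s\downarrow0).
$$
Concavity in $\theta$ finishes the proof. ∎

### 6.3 From families to sets

*Proof of Proposition 5.1.* For $\|\theta\|<1$, define
$$
U_K(\theta):=\frac2b\sup_{(p,z)}V(p,z,\theta/2),
$$
where the supremum runs over weighted families of points of $K$. It is finite by Lemma 6.3(c) and (d).

Property (U2) follows from Lemma 6.5, and (U4) from Lemma 6.3(c). For (U3), replace each point of a family in $K'$ by its nearest point in $K$ and apply Lemma 6.3(d). The resulting constant is
$$
\frac{4\sqrt d}b\le80\ell\sqrt d=\Gamma_d.
$$

For (U1), take two families $(p,z)$ and $(p',z')$ in $K$. Let $z''$ be the concatenated list, with weights $p^s=((1-s)p,\,sp')$ for $0<s<1$. For any $(e,F)$, the maximum over the whole list dominates the maximum over either part. Positivity of $\nu_\theta$ and concavity of $\mathcal N$ under mixing therefore give
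$$
V(p^s,z'',\theta)\ge(1-s)V(p,z,\theta)+sV(p',z',\theta). \tag{10}
$$
Let $\|\theta\|,\|\theta'\|<1$. Apply Lemma 6.4 to $z''$ on the segment from $(p^\delta,\theta/2)$ to $(p^{1-\delta},\theta'/2)$. Use (10) at both endpoints and let $\delta\downarrow0$. For $0\le s\le1$, this yields
$$
\tfrac b2\,U_K\big((1-s)\theta+s\theta'\big)\ge(1-s)V(p,z,\theta/2)+sV(p',z',\theta'/2).
$$
Taking suprema over the two families proves (U1).

Finally, (U2) makes $U_K$ Lipschitz on the open ball. Its continuous extension to $B_2$ retains all four properties. ∎

## 7 Conclusion

Under uniform linear growth, with $d\ge2$ and $\alpha\le G/2$, the best horizon-independent movement guarantee for an algorithm with sublinear regret lies between $\Omega(\sqrt d\,GD/\alpha)$ and $O(\sqrt{d\log d}\,GD/\alpha)$. So the dependence on $G$, $D$ and $\alpha$ in [8] is optimal, while the exponent of the dimension can be halved and no more. The improvement requires only that the learner remember its previous action.

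We have not closed the remaining factor $\sqrt{\log d}$. It enters through the cutoff $\ell$, and for nested requests it is known to be removable [3]. It is also open whether the upper bound can be attained in polynomial time.

## References

[1] C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. SODA 2020. arXiv:1905.11877.

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA 2020. Theorem numbers refer to arXiv:1811.00999.

[3] Z. Chen, Y. Liang and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

[4] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

[5] J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry* 9:293–321, 1993.

[6] Krishna et al. Convex optimization with nested evolving feasible sets. arXiv preprint, versions 1 and 2, 2026; cited as described in [8].

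[7] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* 4(2):69–72, 1958.

[8] D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

[9] M. Sellke. Chasing convex bodies optimally. SODA 2020. arXiv:1905.11968.

[10] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

## Appendix A. Proof of Lemma 6.2

**Reduction to smooth functions.** The density of $(Z,\beta,Y)$ is a nondegenerate Gaussian that depends smoothly on $\theta$. Each $\theta$-derivative of $\mathcal L_\theta H$ is therefore the expectation of $\varphi H$ times a polynomial in $(Z,\beta,Y)$. This proves smoothness.

Mollifications of $H$ are convex and converge uniformly to $H$. Their gradients converge boundedly almost everywhere. Both sides of (5) and (6) pass to this limit. We may thus assume that $H$ is smooth, with bounded derivatives of every positive order.

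**Differentiation.** Price's identity says that if a centered Gaussian vector has a positive definite covariance $C(s)$ depending smoothly on $s$, then
$$
\frac d{ds}\mathbb E\psi=\frac12\sum_{i,j}C_{ij}'(s)\,\mathbb E\,\partial_i\partial_j\psi
$$
for smooth $\psi$ whose derivatives have polynomial growth. We apply it conditionally on $\tau$ to $\psi=\varphi(\beta)H(\tau Z,\tau Y)$.

Fix a vector $n$, and put $u(s)=\mathcal L_{\theta+sn}H$ and $\Sigma=\Sigma_\theta$. Let $\partial_{Y,n}$ denote differentiation in $Y$ along $n$, and similarly for other variables and directions. With
$$
\mathcal A:=\partial_{Z,n}\partial_\beta-\varepsilon W^2\partial_{Y,n}\partial_{Y,\theta},
$$
we obtain
$$
u'(0)=\mathbb E\,\mathcal A\psi,\qquad u''(0)=\mathbb E\big[\mathcal A^2\psi-\varepsilon W^2\partial_{Y,n}^2\psi\big].
$$
Under the expectation, Gaussian integration by parts replaces $W\partial_{Y,\theta}$ by multiplication by $\gamma$. It replaces $W^2\partial_{Y,\theta}^2$ by multiplication by $\gamma^2-\lambda$. The formula for $u'(0)$ then becomes (5).

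Write $H_{gg}$, $H_{g\zeta}$ and $H_{\zeta\zeta}$ for the second derivatives of $H$ along $n$ in the indicated arguments. The formula for $u''(0)$ becomes
$$
u''(0)=\mathbb E\Big[\tau^2\Big(\varphi''H_{gg}-2\varepsilon W\varphi'\gamma\,H_{g\zeta}-L\varphi\,(1+\varepsilon\lambda-\varepsilon\gamma^2)H_{\zeta\zeta}\Big)\Big]. \tag{11}
$$

**Separating the two parts.** Let $\nabla_-:=\nabla_g-\nabla_\zeta$ and $H_{--}:=n^\top(\nabla_-^2H)n$. Convexity of $H$ gives
$$
H_{--}\ge0,\qquad H_{\zeta\zeta}\ge0,\qquad H_{g\zeta}^2\le H_{gg}H_{\zeta\zeta},\qquad H_{gg}\le2H_{--}+2H_{\zeta\zeta}.
$$
Since $4(\varphi')^2\le1/20$, the arithmetic–geometric mean inequality gives
$$
|2\varepsilon W\varphi'\gamma H_{g\zeta}|\le\frac{\varepsilon\gamma^2}{20}H_{gg}+\frac L4H_{\zeta\zeta}.
$$
Define
$$
q:=|\sigma''(\beta)|+\frac{\varepsilon\gamma^2}{20},\qquad\Lambda:=2q+\frac L4-L\varphi\,(1+\varepsilon\lambda-\varepsilon\gamma^2).
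$$
Then (11) implies
$$
u''(0)\le2\,\mathbb E[\tau^2q\,H_{--}]+\mathbb E[\tau^2\Lambda\,H_{\zeta\zeta}]. \tag{12}
$$

**The wide part is nonpositive.** By (4), it suffices to show $\widehat{\mathbb E}[\chi^{-2}\Lambda]\le0$. We have $\mathbb E\chi^{-2}=1/(k-2)$. The decomposition of $\beta$ in the proof of Lemma 6.1 gives
$$
\widehat{\mathbb E}[\chi^{-2}\varphi]\ge\frac3{4(k-2)}-\frac\kappa2\,\mathbb E\chi^{-1}\ge\frac5{8(k-2)}.
$$
Now use $\gamma^2\le\chi^2$, $|\sigma''|\le1$ and $\widehat{\mathbb E}|\varphi|\le3/2$:
$$
\widehat{\mathbb E}[\chi^{-2}\Lambda]\le\frac{2+L/4-5L/8}{k-2}+\frac\varepsilon{10}+\frac{3\varepsilon L}2<0.
$$
The last inequality holds because $L=10k$ makes the first term less than $-3$, while the other two sum to less than $1$. Since $H_{\zeta\zeta}$ is a nonnegative function of $(g,\zeta)$, the second term of (12) is nonpositive.

**The remaining part is bounded by the covariance.** Put
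$$
A:=\mathbb E[\tau^2q\,\nabla_-^2H]\succeq0,\qquad P:=\operatorname{Cov}_{\nu_\theta}(\nabla_-H).
$$
It remains to show $2A\preceq\varepsilon P^{1/2}$. Fix unit vectors $a$ and $a'$, and let
$$
\phi:=\Big\langle a,\ \nabla_-H-\int\nabla_-H\,d\nu_\theta\Big\rangle.
$$
By Lemma 6.1(a), $\mathbb E\phi^2\le2\int\phi^2\,d\nu_\theta=2a^\top Pa$.

Given $(\tau,\beta)$, the vectors $Z$ and $Y$ are independent Gaussians, and $Z\sim N(\beta\theta,I-\theta\theta^\top)$. Integrating by parts in both gives
$$
a^\top Aa'=\mathbb E[\tau\phi\,\Xi],\qquad\Xi:=q\,\langle a',\mathsf s\rangle+\partial_{Y,a'}q,
$$
where
$$
\mathsf s:=(I-\theta\theta^\top)^{-1}(Z-\beta\theta)-\Sigma^{-1}Y/W^2.
$$

We bound the three ingredients of $\Xi$.

- The variable $\langle a',\mathsf s\rangle$ is centered Gaussian with variance at most $3/2$. Its $L^4$ norm is at most $2$.
- The function $\sigma''$ vanishes on $[-\ell,\ell]$, and $\mathbb P(|\beta|>\ell)\le e^{-\ell^2/2}=L^{-16}$. Hence
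$$
\|q\|_{L^4}\le L^{-4}+\frac\varepsilon{20}\,105^{1/4}\lambda\le\frac\varepsilon{80}+\frac\varepsilon{20}=\frac\varepsilon{16}.
$$
- The derivative $\partial_{Y,a'}q=\varepsilon\gamma\,\theta^\top\Sigma^{-1}a'/(10W)$ has $L^2$ norm at most $\varepsilon/8$.

It follows that $\|\Xi\|_{L^2}\le\varepsilon/4$. The variables $\tau$ and $\Xi$ are independent, so $\|\tau\Xi\|_{L^2}\le\varepsilon/8$. Cauchy–Schwarz gives
$$
|a^\top Aa'|\le\frac\varepsilon8\sqrt{2a^\top Pa}\le\frac\varepsilon2\sqrt{a^\top Pa}.
$$
Maximizing over $a'$ shows $A^2\preceq(\varepsilon/2)^2P$, and therefore $2A\preceq\varepsilon P^{1/2}$. Substituting into (12) gives $u''(0)\le\varepsilon\,n^\top P^{1/2}n$ for every $n$, which is (6). ∎
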